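\documentclass[11pt]{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{condition}{Condition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\CO}{\mathcal O}
\newcommand{\CH}{\mathcal H}
\newcommand{\CC}{\mathcal C}
\newcommand{\T}{\mathsf T}
\newcommand{\ii}{\mathrm i}
\newcommand{\HD}{H^{\CO(D)}}
\newcommand{\negl}{\mathrm{negl}}

\title{\bf Kernel Learning with Convex Losses in Nearly Linear Time\\ via Random Nested Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse features make a kernel cheap to evaluate, but training on them remains a large, ill-conditioned convex program. We prove that regularized risk minimization with any convex Lipschitz loss, on any $N$ points of $\R^D$, can be solved to accuracy $\varepsilon$ with
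$N\big(2+D^{-1}\log\frac{N}{\lambda\varepsilon}\big)^{\CO(D)}$
expected arithmetic operations, where $\lambda$ is the regularization parameter. The result covers the Gaussian, Mat\'ern, rational quadratic and powered exponential kernels at every bandwidth. Kernel support vector machines, quantile regression and logistic regression thus take nearly linear time in each fixed dimension. For polynomially small $\lambda$ and $\varepsilon$ they take time $N^{1+o(1)}$ whenever $D=o(\log N)$. Under the Strong Exponential Time Hypothesis this cannot be extended to $D=\CO(\log N)$. The proof splits each input into a few weighted copies and replaces the kernel by random features whose supports form a tree.
\end{abstract}

\section{Introduction}
A kernel machine trained on $N$ samples is the solution of a convex program with a dense $N\times N$ matrix. The usual way to reduce its cost is to replace the kernel by a small number of features \cite{FS,RR}. This works when the kernel matrix has low numerical rank. For kernels of finite smoothness, or for small bandwidths, the rank needed for an accurate solution is a power of $N$, and it can be $N$ itself.

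Ding, Tuo and Shahrampour \cite{DTS} proposed features with compact and nested supports, so that only polylogarithmically many are nonzero at any input. They constructed such features for products of Sturm--Liouville kernels. Their generalization bound gives excess risk $\CO(N^{-1/2})$ with about $N^{1/4}$ features, for smooth strongly convex losses and inputs of bounded density, and they asked for an extension to more kernels. The question behind this line of work is whether a kernel machine can be trained in nearly linear time without giving up accuracy.

Sparsity alone does not settle that question. For a nonsmooth loss, such as the hinge loss of the support vector machine (SVM), the guarantees for first-order methods involve a power of $1/(\lambda\varepsilon)$. Standard interior point methods solve about $\sqrt N$ linear systems, so even a linear-time system solver would give only $N^{3/2}$. What helps is nestedness in a strong sense: if any two supports are disjoint or one contains the other, the training problem has small treewidth. Smooth local features, however, overlap their neighbours, and for $D\ge2$ the supports in \cite{DTS} also cross one another.

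\subsection{Our Contributions}
We answer the question for radial kernels, with no assumption on the inputs. Our main result (Theorem~\ref{thm:main}) computes the regularized risk minimizer for an arbitrary convex Lipschitz loss, to accuracy $\varepsilon$ in the norm of the kernel, with
\begin{equation}\label{eq:time}
N\Big(2+\frac1D\log\frac N{\lambda\varepsilon}\Big)^{\CO(D)}
\end{equation}
expected operations. The loss is accessed only through its values. To our knowledge, a nearly linear bound for high-accuracy kernel SVMs in dimension $D\ge2$ was previously available only for kernel matrices of low numerical rank. For polynomially small $\lambda$ and $\varepsilon$, the bound \eqref{eq:time} is $N^{1+o(1)}$ for all $D=o(\log N)$, which meets the known conditional barrier (Proposition~\ref{prop:lower}).

The new tool is a structural statement (Theorem~\ref{thm:tree}). After the inputs are split into weighted copies, there is a random family of strongly nested features whose quadratic form always dominates that of the kernel, and exceeds it in expectation by a factor of only $e^{\CO(D)}$. Training then reduces to a short sequence of linear programs of small treewidth, which we solve with the algorithm of Dong, Lee and Ye \cite{DLY}. Earlier work is discussed in Section~\ref{sec:lit}, and the longer proofs are in the supplementary material.

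\section{Preliminaries on Kernel Methods}
Let $k$ be a kernel on $\R^D$ with $k(x,x)\le1$ and reproducing kernel Hilbert space $\CH_k$. We are given inputs $x_1,\dots,x_N$, not necessarily distinct, convex $1$-Lipschitz losses $\ell_a:\R\to\R$, and $\lambda,\varepsilon\in(0,1]$. The object to be computed is
\begin{equation}\label{eq:erm}
f^*=\operatorname*{argmin}_{f\in\CH_k}\ \frac1N\sum_{a=1}^N\ell_a(f(x_a))+\lambda\|f\|_k^2 .
\end{equation}
A Lipschitz constant $G>1$ is absorbed by replacing $\lambda$ with $\lambda/G$. If $\ell_a\ge0$ and $\ell_a(0)\le1$, then $|f^*|\le\lambda^{-1/2}$, and the losses may be continued linearly outside $[-2\lambda^{-1/2},2\lambda^{-1/2}]$. Losses of polynomial growth are therefore included.

We work with the dual problem. Let $K$ be the kernel matrix, and for $\alpha\in[-1,1]^N$ put
\[
f_\alpha=\frac1{2\lambda N}\sum_a\alpha_ak(\cdot,x_a),\qquad
Q(\alpha)=\alpha^\T K\alpha+\sum_ah_a(\alpha_a),
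\]
where $h_a(t)=4\lambda N\max_{|u|\le1/(2\lambda)}\{-tu-\ell_a(u)\}$. Each $h_a$ is convex and $2N$-Lipschitz, and it can be evaluated by ternary search.

\begin{lemma}\label{lem:dual}
For $\alpha\in[-1,1]^N$ we have $(2\lambda N)^2\|f_\alpha-f^*\|_k^2\le Q(\alpha)-\min_{[-1,1]^N}Q$.
\end{lemma}
\begin{proof}
The optimality condition for \eqref{eq:erm} gives $f^*=f_{\alpha^*}$ with $-\alpha^*_a\in\partial\ell_a(f^*(x_a))\subset[-1,1]$. Hence $|f^*|\le1/(2\lambda)$, and the maximum defining $h_a(\alpha^*_a)$ is attained at $u=f^*(x_a)$. It follows that $h_a(t)\ge h_a(\alpha_a^*)-2(K\alpha^*)_a(t-\alpha_a^*)$ for all $t$. Summing over $a$ gives $Q(\alpha)-Q(\alpha^*)\ge(\alpha-\alpha^*)^\T K(\alpha-\alpha^*)$, which is the claim.
\end{proof}

Time is counted in real arithmetic operations. An elementary function, a uniform random number, a value of a loss, and locating a coordinate in a grid each cost one operation. We write $|\cdot|$ for the Euclidean norm and $B(z,r)$ for a closed ball.

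\section{Kernel Feature Selection}
We consider scale mixtures of the Gaussians $g_s(x)=e^{-|x|^2/(2s^2)}$.

\begin{condition}\label{cond}
The kernel is $k(x,x')=\int g_s(x-x')\,\nu(ds)$, where $\nu$ is a probability measure on $(0,\infty)$. There are constants $A,\vartheta>0$ with $\nu(\{s\notin[1/t,t]\})\le At^{-\vartheta}$ for all $t\ge1$.
\end{condition}

A point mass gives the Gaussian kernel. A gamma law for $s^2$ gives the Mat\'ern kernels of all orders, including $e^{-|x-x'|}$. A gamma or positive stable law for $s^{-2}$ gives the rational quadratic or powered exponential kernels. Since the inputs are arbitrary, changing the bandwidth only rescales them and has no effect on our bounds.

All implied constants depend only on $A$ and $\vartheta$. For a sufficiently large constant $C_0$, set
\[
H=\Big\lceil C_0\Big(1+\frac1D\log\frac N{\lambda\varepsilon}\Big)\Big\rceil,\qquad L=HD .
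\]
Then \eqref{eq:time} is $N\HD$. Since $\log N<L\le H^D$, the notation $\HD$ absorbs powers of $L$ and of $\log N$. We write $\negl$ for a quantity of modulus at most $N^CH^{CD}e^{-L}$, where $C$ does not depend on $C_0$. For large $C_0$,
\begin{equation}\label{eq:negl}
|\negl|\le N^Ce^{-L/2}\le(\lambda\varepsilon)^2 .
\end{equation}

The first step is a sparse feature map of the kind used in fast Gauss transforms \cite{GS}. Put $\gamma_{s,x}(z)=(2/(\pi s^2))^{D/4}e^{-|z-x|^2/s^2}$, so that $\langle\gamma_{s,x},\gamma_{s,x'}\rangle_{L^2}=g_s(x-x')$. Divide $\R^D$ into a grid of cubes of side $s$, called \emph{tiles}. On each tile $q$ whose centre satisfies $|z_q-x|\le3\sqrt L\,s$, let $\tilde\gamma_{s,x}$ be the Taylor polynomial of $\gamma_{s,x}$ at $z_q$ of total degree $L$. On all other tiles let $\tilde\gamma_{s,x}=0$.

\begin{theorem}\label{thm:sparse}
Under Condition~\ref{cond} there are $\CO(L^2)$ widths $s_t\in[e^{-\CO(L)},e^{\CO(L)}]$ and weights $w_t>0$ with $\sum_tw_t\le1$ such that, uniformly in $x$, $x'$ and $s$,
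\[
k(x,x')-\sum_tw_tg_{s_t}(x-x')=\negl,\qquad \|\tilde\gamma_{s,x}-\gamma_{s,x}\|_{L^2}=\negl .
\]
Let $\phi(x)$ list the coordinates of all the functions $\sqrt{w_t}\,\tilde\gamma_{s_t,x}$ in the orthonormal Legendre bases of their tiles. Then $\phi(x)$ has $\HD$ nonzero entries, it is computable in $\HD$ operations, and $\phi(x)^\T\phi(x')=k(x,x')+\negl$.
\end{theorem}

The table $(s_t,w_t)$ is a quadrature rule for $\nu$. It depends only on $\nu$ and $L$, and it is the form in which the kernel is given to the algorithm. We regard tiles belonging to different terms $t$ as different, and we denote by $\Phi$ the matrix with rows $\phi(x_a)^\T$.

\section{Random Nested Design}
Cutting the features along a hierarchy of cells would make them nested, but it would destroy their smoothness. We therefore let an input choose its cells after Gaussian noise has been added to it, and we keep one copy of the input for every possible result. To limit the number of copies, a cut is made only at scales where the number of nearby inputs has fallen by another factor $e^D$.

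\paragraph{Levels.} The \emph{level} of a term $t$, and of its tiles, is $\lceil\log_2s_t\rceil$. We use the $\CO(L)$ integers from the lowest to the highest of these levels. For each level $i$ put
\[
\sigma_i=\sqrt H\,2^i,\qquad r_i=8\sqrt L\,\sigma_i,\qquad R_i=8H^{3/2}r_i,\qquad b_i=\frac{R_i}{4\sqrt D}.
\]
Divide $\R^D$ into a grid of cubes of side $\sigma_i$, called \emph{pixels}. Distances to a pixel are measured from its centre. Let $\pi_i(p\,|\,x)$ be the mass of the pixel $p$ under the normal law $\mathcal N(x,\sigma_i^2I)$. Let $\tilde\pi_i(\cdot\,|\,x)$ be a probability vector supported on the pixels within $r_i/2$ of $x$, at $\ell_1$ distance at most $e^{-L}$ from $\pi_i(\cdot\,|\,x)$. It is obtained by truncation and renormalization.

\paragraph{Tiers.} Let $N_m=Ne^{-mD}$, so that $N_0=N$ and $N_H<1$. For each \emph{tier} $m=1,\dots,H$, draw $\theta_m=2^{U_m}$ with $U_m$ uniform on $[0,1]$. For each tier and each level $i$, draw a uniformly shifted grid of cubes of side $b_i$, called \emph{cells}. All these choices are independent. A pixel $p$ of level $i$ is \emph{$m$-light} if the level-$i$ pixels within $\theta_mR_i$ of $p$ contain at most $N_m$ inputs in total.

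\paragraph{The tree.} Consider a sequence $(p_i)$ with one pixel per level. Tier $m$ \emph{fires} at the highest level $i$ at which $p_i$ is $m$-light, if there is one. It then makes a \emph{record}, consisting of $m$, $i$, and the cell of its level-$i$ grid that contains the centre of $p_i$. The \emph{state} of the sequence at level $j$ consists of $j$ and the set of records made at levels $i\ge j$. It depends only on $(p_i)_{i\ge j}$ and determines the state at level $j+1$. The states therefore form a tree, once a root is added above the highest level.

Let $\chi_v(x)$ and $\tilde\chi_v(x)$ be the probabilities of the state $v$ when the $p_i$ are drawn independently from $\pi_i(\cdot\,|\,x)$ and from $\tilde\pi_i(\cdot\,|\,x)$, respectively. We keep only the states with $\tilde\chi_v(x_a)>0$ for some $a$. These probabilities are computed rather than sampled. The only randomness in the design is that of the tiers.

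\paragraph{Copies and features.} A \emph{copy} is a pair $c=(a,v)$, where $v$ is a state of the lowest level and the weight $\chi_c:=\tilde\chi_v(x_a)$ is positive. Write $a(c)=a$, and let $\CC$ be the set of copies. The weights of the copies of each input sum to one. Define the splitting and merging maps by
\[
(\mathsf S\delta)_c=\chi_c\delta_{a(c)},\qquad(\mathsf M\beta)_a=\sum_{c:\,a(c)=a}\beta_c .
\]
A tile $q$ of term $t$ is \emph{attached} to a state $v$ of the same level if some input satisfies $\tilde\chi_v(x_a)>0$ and $|x_a-z_q|\le3\sqrt L\,s_t$. Let $\mu_q$ be the number of states to which $q$ is attached. For each such state $v$ and each feature $e$ of the tile $q$, define a feature on $\CC$, \emph{owned} by $v$, by
\[
\Psi_{c,(v,e)}=\begin{cases}\sqrt{\mu_q}\,\Phi_{a(c),e}&\text{if the state of $c$ is $v$ or a descendant of $v$},\\0&\text{otherwise.}\end{cases}
\]
Each feature thus lives on a subtree, and any two such subtrees are disjoint or nested.

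\begin{theorem}\label{thm:tree}
Let $\kappa=e^{53D}$. For arbitrary inputs the design has the following properties.
\begin{enumerate}
\item Size: $\E|\CC|\le e^{3D}N$. Always, $|\CC|\le NH^{\CO(L)}$ and $\mu_q\le H^{\CO(L)}$. The design is computable in $|\CC|\HD$ operations.
\item Width: the states on any path from the root to a leaf own $\HD$ features in total.
\item Domination: $|\Phi^\T\mathsf M\beta|^2\le|\Psi^\T\beta|^2$ for every $\beta\in\R^\CC$.
\item Distortion: $\E|\Psi^\T\mathsf S\delta|^2\le\kappa|\Phi^\T\delta|^2+\negl$ for every fixed $\delta\in[-2,2]^N$.
\end{enumerate}
\end{theorem}

\subsection{Algorithm: Random Nested Features}
We minimize $\tilde Q(\alpha)=|\Phi^\T\alpha|^2+\sum_ah_a(\alpha_a)$, which equals $Q+\negl$ on $[-1,1]^N$. At the current point $\alpha$ define
\[
\varphi_a(d)=2(\Phi\Phi^\T\alpha)_a\,d+h_a(\alpha_a+d)-h_a(\alpha_a).
\]
These functions are convex and $\CO(N)$-Lipschitz, they vanish at zero, and
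\begin{equation}\label{eq:step}
\tilde Q(\alpha+\delta)-\tilde Q(\alpha)=\sum_a\varphi_a(\delta_a)+|\Phi^\T\delta|^2 .
\end{equation}
Each copy will choose its own step, and each input will take the weighted average of the steps of its copies. By convexity, averaging can only lower the first term of \eqref{eq:step}. This is why no smoothness of the loss is needed.

Let $\Gamma=\{\pm2^i:i\in\mathbb Z,\ -2L\le i\le L^2\}$, $n=|\Gamma|$, and $\Gamma_a=\{d\in\Gamma:|\alpha_a+d|\le1\}$. Introduce a variable $\xi_{c,d}\in[0,1/n]$ for each copy $c$ and $d\in\Gamma_{a(c)}$, and a variable $\zeta_{o,d}\in[0,1/n]$ for each column $o$ of $\Psi$ and $d\in\Gamma$. With the abbreviation $\beta_c=\chi_c\sum_dd\,\xi_{c,d}$, consider the linear program
\begin{equation}\label{eq:lp}
\begin{aligned}
&\min\ \sum_{c,d}\chi_c\,\varphi_{a(c)}(d)\,\xi_{c,d}+\sum_{o,d}d^2\zeta_{o,d}\\
&\ \text{s.t.}\quad(\Psi^\T\beta)_o=\sum_dd\,\zeta_{o,d}\quad\text{for every }o.
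\end{aligned}
\end{equation}

\begin{algorithm}[h]
\caption{Training with Random Nested Features}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} points $x_a$, losses $\ell_a$, parameters $\lambda,\varepsilon$, table $(s_t,w_t)$
\STATE Compute $\Phi$ and set $\alpha=0$
\FOR{$\lceil2n\kappa L\rceil$ rounds}
\STATE Draw a new, independent design $(\CC,\Psi)$
\STATE Evaluate each $\varphi_a(d)$, $d\in\Gamma_a$, to within $e^{-L}$
\STATE Find a feasible point of \eqref{eq:lp} whose cost is within $e^{-L}$ of the optimum
\STATE $\alpha\leftarrow\alpha+\mathsf M\beta$
\ENDFOR
\STATE {\bfseries Output:} $\alpha$ and the predictor $\hat f(x)=\phi(x)^\T\Phi^\T\alpha/(2\lambda N)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $k$ satisfy Condition~\ref{cond}. For all inputs in $\R^D$, all convex $1$-Lipschitz losses and all $\lambda,\varepsilon\in(0,1]$, the output of Algorithm~\ref{alg} satisfies
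\[
\E\|f_\alpha-f^*\|_k\le\varepsilon,\qquad\E\sup_{x\in\R^D}|\hat f(x)-f^*(x)|\le\varepsilon .
\]
The expected number of operations is $N\HD$, that is, \eqref{eq:time}. Each evaluation of $\hat f$ takes $\HD$ operations.
\end{theorem}

\noindent{\bf Other Radial Kernels:} By Schoenberg's theorem \cite{Sch}, every normalized continuous radial kernel that is positive definite in all dimensions is a Gaussian scale mixture, possibly with mass at $s=\infty$. Suppose that the tail bound in Condition~\ref{cond} fails, and that the nonzero distances between inputs lie in $[1/\Delta,\Delta]$. Replace $N$ by $N\Delta$ in the definition of $H$. Moving the mass of $\nu$ outside $[e^{-L},e^L]$ to the nearest endpoint then changes each entry of $K$ by $\negl$. The proof of the bound on $\|f_\alpha-f^*\|_k$ uses the approximation of $k$ only at the inputs, so that bound holds for all these kernels.

\medskip
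\noindent{\bf Dependence on the Dimension:} If $1/(\lambda\varepsilon)\le N^{\CO(1)}$ and $D=\rho\log N$ with $\rho\le1/2$, then \eqref{eq:time} is $N^{1+\CO(\rho\log(1/\rho))}$. In particular it is $N^{1+o(1)}$ for $D=o(\log N)$. The next statement shows that $o(\log N)$ cannot be replaced by $\CO(\log N)$. It combines the known arguments of \cite{BIS} and \cite{Rub}; see also \cite{ACSS,GSZ}.

\begin{proposition}\label{prop:lower}
Assume the randomized Strong Exponential Time Hypothesis (SETH). For every $\tau>0$ there is a constant $C$ with the following property. For the Gaussian kernel, the hinge loss, $\lambda=1$ and $D\le C\log N$, no algorithm of expected time $\CO(N^{2-\tau})$ computes $f^*(x_1),\dots,f^*(x_N)$ with expected maximal error $N^{-C}$.
\end{proposition}

\section{Generalization Bound}
Let $(x_a,y_a)$ be independent samples from an arbitrary distribution. Let $\ell_a=\ell(y_a,\cdot)$ be nonnegative, convex and $1$-Lipschitz, and suppose that the risk $R(f)=\E\,\ell(y,f(x))$ is finite at $f=0$.

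\begin{corollary}
For every sample, $\E|R(\hat f)-R(f^*)|\le\varepsilon$, where the expectation is over the algorithm. Averaging also over the sample, for every $f_0\in\CH_k$,
\[
\E R(\hat f)\le R(f_0)+\lambda\|f_0\|_k^2+\frac2{\lambda N}+\varepsilon .
\]
\end{corollary}
\begin{proof}
The first claim follows from Theorem~\ref{thm:main} and the Lipschitz property. The second follows from the first and the stability bound $\E R(f^*)\le R(f_0)+\lambda\|f_0\|_k^2+2/(\lambda N)$ of \cite[Chapter 13]{SB}.
\end{proof}

Taking $\lambda=\varepsilon=N^{-1/2}$ gives the rate $N^{-1/2}$, which stochastic gradient methods can also reach. The first claim says more. Since $\lambda$ and $\varepsilon$ enter \eqref{eq:time} logarithmically and the bandwidth does not enter at all, every polynomial learning rate proved for the exact minimizer with $\lambda\ge N^{-\CO(1)}$ is attained in nearly linear time in fixed dimension. This includes the fast rates for Gaussian SVMs with shrinking bandwidth \cite{SS}.

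\section{Related Literature}\label{sec:lit}
{\bf Low-Rank and Sparse Features:} Incomplete Cholesky factorization \cite{FS} and random features \cite{RR} reduce training to a linear model, at a cost polynomial in the rank. Sparse features for product kernels were introduced in \cite{DTS}. Kernel packets \cite{CDT} give exact least-squares algorithms on the line and on grids. Fast Gauss transforms \cite{GS} and approximation by sums of Gaussians \cite{BM} give fast matrix-vector products, and Theorem~\ref{thm:sparse} is a variant of these techniques.

{\bf Kernel Linear Systems:} Sch\"afer, Katzfuss and Owhadi \cite{SKO} factor kernel matrices of elliptic Green's functions in nearly linear time, with guarantees that depend on the homogeneity of the points. Angleitner, Faustmann and Melenk \cite{AFM} prove that the inverses of certain radial interpolation matrices have hierarchical approximations. These results concern the squared loss or interpolation.

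{\bf Kernel SVMs:} Stochastic subgradient descent \cite{Peg} uses about $1/(\lambda\varepsilon)$ steps for objective accuracy $\varepsilon$. The closest result to ours is that of Gu, Song and Zhang \cite{GSZ}. They solve quadratic programs of small rank or treewidth in nearly linear time, and deduce an almost linear algorithm for Gaussian SVMs on data of small radius, where the kernel matrix has low numerical rank. Quadratic lower bounds in high dimension go back to Backurs, Indyk and Schmidt \cite{BIS}.

{\bf Trees and Decomposition in Optimization:} Domination together with small expected distortion is the pattern of probabilistic tree embeddings of metrics \cite{Bar,FRT}. Charging cuts to the growth of the local number of points also comes from that literature. Splitting a constraint by a partition of unity is the idea of Tai's method for obstacle problems \cite{Tai}. Repeatedly solving a crude model of the residual problem is iterative refinement, as in \cite{AKPS}. For graphs, the passage from linear systems to separable convex objectives in almost linear time was made in \cite{CKL}.

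{\it The new ingredient here is Theorem~\ref{thm:tree}, a tree embedding that preserves kernels of any smoothness, at all scales at once, with distortion independent of $N$.}

\section{Conclusion}
For the standard radial kernels, learning with a convex Lipschitz loss takes nearly linear time in fixed dimension and almost linear time in sublogarithmic dimension. The result is theoretical. The constants in the exponent are large, we report no experiments, and we have not analysed bit complexity. The product kernels of \cite{DTS} are not radial for $D\ge2$ and are not covered. It would be useful to replace $D$ by an intrinsic dimension of the data.

\appendix
\section*{Supplementary Material}
We use two elementary facts. First, if $Z$ is standard normal in $\R^D$, then $\E e^{|Z|^2/4}=2^{D/2}$, so
\begin{equation}\label{eq:tail}
\mathbb P(|Z|\ge t)\le2^{D/2}e^{-t^2/4}.
\end{equation}
Second, a ball of radius $\rho\sqrt D$ has volume at most $(2\pi e)^{D/2}\rho^D$. Hence, for $\rho\ge1$,
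\begin{equation}\label{eq:count}
\text{a ball of radius $\rho\sqrt D$ meets at most $(9\rho)^D$ cubes of the unit grid.}
\end{equation}
Grid cubes with centres in such a ball can be listed coordinate by coordinate. Sparse arrays are stored in balanced search trees, whose overhead is absorbed in $\HD$.

\section{Proof of Theorem \ref{thm:sparse}}
By Condition~\ref{cond}, discarding the widths outside an interval $[e^{-\CO(L)},e^{\CO(L)}]$ changes $k$ by at most $e^{-L}$. In the variable $u=1/(2s^2)$, the remaining range is covered by $\CO(L)$ intervals $[u_0,2u_0]$. For every $r\ge0$, the function $u\mapsto e^{-ur^2}$ has modulus at most one on the complex disc with centre and radius $3u_0/2$. By Cauchy's estimate, its Taylor polynomial of degree $L-1$ has error at most $\frac32\,3^{-L}$ on $[u_0,2u_0]$. By Carath\'eodory's theorem, the part of the mixing measure on this interval can be replaced by at most $L$ positive atoms with the same moments of orders $0,\dots,L-1$. Doing so on all intervals changes $k$ by at most $3^{1-L}$. This proves the first estimate.

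For the second we may take $s=1$, by scaling. The omitted tiles lie outside $B(x,2\sqrt L)$, and $\gamma_{1,x}^2$ is the density of $\mathcal N(x,I/4)$. By \eqref{eq:tail}, they contribute at most $2^{D/2}e^{-4L}$ to the squared error. A point of a retained tile is $z_q+y$ with $|y|^2\le D/4$. The entire function $\tau\mapsto\gamma_{1,x}(z_q+\tau y)$ has modulus at most $e^{|\tau|^2|y|^2}\le e^{4D}$ for $|\tau|\le4$. The Taylor remainder at $\tau=1$ is therefore at most $e^{4D}4^{-L}\le e^{-L}$. By \eqref{eq:count} there are $\HD$ retained tiles, so the second estimate follows.

Each tile carries $\binom{L+D}D\le(e(H+1))^D$ basis polynomials. The Taylor coefficients and the change of basis can be computed in time polynomial in this number. Finally, $\phi(x)^\T\phi(x')=\sum_tw_t\langle\tilde\gamma_{s_t,x},\tilde\gamma_{s_t,x'}\rangle_{L^2}$ and $\|\gamma_{s,x}\|_{L^2}=1$, which gives the last claim.\qed

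\section{Proof of Theorem \ref{thm:tree}}
We need three lemmas. The first two use the following observation. If a pixel $p$ of level $i$ is within $r_i$ of a point $z$, then the inputs counted in deciding whether $p$ is $m$-light
\begin{equation}\label{eq:sandwich}
\text{include all those in $B(z,\theta_mR_i-2r_i)$ and lie in $B(z,\theta_mR_i+2r_i)$.}
\end{equation}
This holds because every point of a pixel is within $r_i$ of its centre.

\begin{lemma}\label{lem:mult}
Fix $z\in\R^D$ and a level $j$. Let $\mu_j(z)$ be the number of level-$j$ states of sequences in which $p_i$ is within $r_i$ of $z$ for every $i\ge j$. Then $\E\mu_j(z)\le e^{3D}$, and always $\mu_j(z)\le H^{\CO(L)}$.
\end{lemma}
\begin{proof}
The \emph{outcome} of a tier is its record, if it fires at a level $i\ge j$, and is empty otherwise. Let $Y_m$ be the number of outcomes of tier $m$ over the sequences in question. Then $\mu_j(z)\le\prod_mY_m$, and the $Y_m$ are independent. An outcome is determined by a level and a pixel, so $Y_m\le\HD$ by \eqref{eq:count}. This gives the deterministic bound.

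We next bound the expected number of cells of a shifted level-$i$ grid that meet $B(z,r_i)$. It equals $b_i^{-D}$ times the volume of the $r_i$-neighbourhood of a cell. For $t>0$, the indicator of that neighbourhood is at most $\exp(tr_i^2-t\operatorname{dist}(\cdot,\text{cell})^2)$, and the integral of this function factors over the coordinates. With $t=D/(Hr_i^2)$, the expected number is at most
\[
e^{tr_i^2}\Big(1+\frac{\sqrt{\pi/t}}{b_i}\Big)^D=e^{D/H}\Big(1+\frac{\sqrt\pi}{2H}\Big)^D\le e^{2D/H}.
\]

Fix $m$, and let $\rho$ be the least radius for which $B(z,\rho)$ contains more than $N_m$ inputs. By \eqref{eq:sandwich}, no pixel within $r_i$ of $z$ is $m$-light if $\rho\le\theta_mR_i-2r_i$, and all of them are if $\rho>\theta_mR_i+2r_i$. Call the level $i$ \emph{heavy} in the first case, \emph{light} in the second, and \emph{undecided} otherwise. We have $\theta_mR_{i-1}+2r_{i-1}\le\theta_mR_i-2r_i$. So, going down, the heavy levels come first, then at most one undecided level, then the light levels.

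The tier may fire at the undecided level. If it does not, it fires at the highest light level $i\ge j$, or its outcome is empty when there is no such level. The classification of the levels depends on $\theta_m$ but not on the grids. Therefore
\[
\E Y_m\le\big(1+\mathbb P(\text{some level is undecided})\big)e^{2D/H}.
\]
If level $i$ is undecided, then $\rho>0$ and $|\rho/(\theta_mR_i)-1|\le2r_i/R_i$. Hence $|\log_2(\rho/R_i)-U_m|\le4r_i/R_i=\frac12H^{-3/2}$. The numbers $\log_2(\rho/R_i)$ differ by integers, so this happens for some $i$ with probability at most $H^{-3/2}$. We conclude that $\E\mu_j(z)\le(1+1/H)^He^{2D}\le e^{3D}$.
\end{proof}

\begin{lemma}\label{lem:width}
For every state $v$ of level $j$, the set $X_v=\{x_a:\tilde\chi_v(x_a)>0\}$ is covered by at most $e^D$ balls of radius $6R_j$.
\end{lemma}
\begin{proof}
Assume $X_v\ne\emptyset$. For each $x\in X_v$, the state $v$ arises from a sequence in which every $p_i$ is within $r_i$ of $x$. No such pixel is $H$-light, because $x$ itself is counted and $N_H<1$. So there is a least tier $m$ that has no record in $v$. The pixel $p_j$ is not $m$-light, and by \eqref{eq:sandwich} the ball $B(x,3R_j)$ contains more than $N_m$ inputs.

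Suppose that the union of these balls over $x\in X_v$ contains at most $N_{m-1}$ inputs. A maximal subset of $X_v$ with mutual distances greater than $6R_j$ gives disjoint balls, so it has at most $N_{m-1}/N_m=e^D$ elements, and the lemma follows. This settles the case $m=1$.

If $m>1$, then $v$ contains a record of tier $m-1$, made at some level $i\ge j$. All points of $X_v$ are within $r_i$ of the recorded cell, so $\operatorname{diam}X_v\le R_i/4+2r_i\le R_i/2$. If $i\le j+2$, one ball covers $X_v$. If $i\ge j+3$, fix $x'\in X_v$. The union above lies in $B(x',R_i/2+3R_i/8)\subset B(x',R_i-2r_i)$. Some level-$i$ pixel within $r_i$ of $x'$ is $(m-1)$-light. By \eqref{eq:sandwich}, this ball contains at most $N_{m-1}$ inputs, and the preceding paragraph applies.
\end{proof}

The third lemma shows that the cuts preserve smoothness. Its majorant $W$ does not depend on the random tiers.

\begin{lemma}\label{lem:smooth}
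Let $\delta\in\R^N$, let $j$ be a level, and let $0<s\le2^j$. There is a function $W$, depending only on $\delta$, $s$, $H$ and the inputs, such that for all $z$
\[
\sum_{v\text{ of level }j}\Big|\sum_a\delta_a\chi_v(x_a)\gamma_{s,x_a}(z)\Big|\le W(z),
\]
and
\[
\int W^2\le e^{49D}\sum_{a,a'}\delta_a\delta_{a'}g_s(x_a-x_{a'})+e^{-L}\|\delta\|_1^2 .
\]
\end{lemma}
\begin{proof}
Rescale space so that $s=1$; then $\sigma_j^2\ge H$. The function $\chi_v(x)$ is the integral, over a set that does not depend on $x$, of the product of the densities of $\mathcal N(x,\sigma_i^2I)$ for $i\ge j$. It therefore extends to an entire function, with
\begin{equation}\label{eq:entire}
|\chi_v(x+\ii y)|\le\chi_v(x)\prod_{i\ge j}e^{|y|^2/(2\sigma_i^2)}\le\chi_v(x)\,e^{|y|^2/H}.
\end{equation}
Put $\tau=2/H$. Fix $z$ and let $\psi_v(x)=\chi_v(z+x)e^{-\tau|x|^2}$. By \eqref{eq:entire} we may shift the contour in its Fourier transform:
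\[
\hat\psi_v(\omega)=\int\psi_v(x)e^{-\ii\omega\cdot x}dx
=e^{-|\omega|^2/(4\tau)}\int\chi_v\Big(z+x-\frac{\ii\omega}{2\tau}\Big)e^{-\tau|x|^2}dx .
\]
Since $\sum_v\chi_v\le1$ on $\R^D$, \eqref{eq:entire} gives
\[
(2\pi)^{-D}\sum_v|\hat\psi_v(\omega)|\le(4\pi\tau)^{-D/2}e^{-|\omega|^2/(8\tau)}=2^{D/2}\varrho(\omega),
\]
where $\varrho$ is the density of $\mathcal N(0,4\tau I)$. By Fourier inversion,
\[
\sum_a\delta_a\chi_v(x_a)\gamma_{1,x_a}(z)=(2\pi)^{-D}\int\hat\psi_v(\omega)V(z,\omega)\,d\omega,
\]
where
\[
V(z,\omega)=(2/\pi)^{D/4}\sum_a\delta_a\,e^{-(1-\tau)|x_a-z|^2+\ii\omega\cdot(x_a-z)}.
\]
The first claim thus holds with $W(z)=2^{D/2}\int|V(z,\omega)|\varrho(\omega)\,d\omega$. Jensen's inequality and Gaussian integration in $z$ and $\omega$ give
\[
\int W^2\le2^D\iint|V|^2\varrho\,d\omega\,dz
=2^D(1-\tau)^{-D/2}\sum_{a,a'}\delta_a\delta_{a'}e^{-(1+3\tau)|x_a-x_{a'}|^2/2}.
\]
The prefactor is at most $e^D$. Let $F(\omega)=|\sum_a\delta_ae^{\ii\omega\cdot x_a}|^2\le\|\delta\|_1^2$. The last sum is the mean of $F$ under $\mathcal N(0,(1+3\tau)I)$, while the sum in the lemma is its mean under $\mathcal N(0,I)$. For $|\omega|^2\le16L$, the ratio of the two densities is at most $e^{3\tau|\omega|^2/2}\le e^{48D}$. By \eqref{eq:tail} and $1+3\tau\le2$, the remaining $\omega$ have probability at most $2^{D/2}e^{-2L}\le e^{-D-L}$ under the first law. The second claim follows.
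\end{proof}

We now verify the four properties.

\medskip\noindent\emph{Size.} The number of copies of $x_a$ is at most $\mu_j(x_a)$, with $j$ the lowest level. For a tile $q$ of term $t$ and level $j$ we have $\mu_q\le\mu_j(z_q)$, because $r_i/2+3\sqrt L\,s_t\le r_i$ for $i\ge j$. Lemma~\ref{lem:mult} gives the stated bounds, and also
\begin{equation}\label{eq:mu}
\E\mu_q\le e^{3D}\quad\text{for every tile }q.
\end{equation}
By \eqref{eq:count}, there are $\HD$ pixels within $r_i/2$ of an input. By \eqref{eq:tail}, the others have total mass at most $2^{D/2}e^{-9L/4}$. The mass of a pixel is a product of one-dimensional Gaussian integrals, which power series evaluate to accuracy $e^{-\CO(L)}$ in $L^{\CO(1)}$ operations. So $\tilde\pi_i(\cdot\,|\,x_a)$ is computable in $\HD$ operations. Once the number of inputs in every occupied pixel is stored, a lightness test also takes $\HD$ operations, by \eqref{eq:count}.

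The state at level $j$ is a function of $p_j$ and the state at level $j+1$. We can therefore compute the numbers $\tilde\chi_v(x_a)$ from the highest level down. At each level, an input has at most as many states as it has copies. The tree, the attachments and $\Psi$ are thus obtained in $|\CC|\HD$ operations.

\medskip\noindent\emph{Width.} If term $t$ has level $j$, then $R_j\le128H^{5/2}\sqrt D\,s_t$. By Lemma~\ref{lem:width} and \eqref{eq:count}, at most $\HD$ tiles of this term are attached to any one state. Each tile has $\HD$ features. There are $\CO(L^2)$ terms, and a path contains one state per level.

\medskip\noindent\emph{Domination.} Let $e$ be a feature of a tile $q$. Every copy lies below exactly one state $v$ of the level of $q$, and if $\Phi_{a(c),e}\ne0$ then $q$ is attached to that state. If $\mu_q=0$, column $e$ of $\Phi$ vanishes. Otherwise
\[
(\Phi^\T\mathsf M\beta)_e=\mu_q^{-1/2}\sum_v(\Psi^\T\beta)_{(v,e)},
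\]
and the sum has $\mu_q$ terms. Apply the Cauchy--Schwarz inequality and sum over $e$.

\medskip\noindent\emph{Distortion.} The weights of the copies of $x_a$ below $v$ add up to $\tilde\chi_v(x_a)$. By orthonormality of the Legendre bases,
\[
|\Psi^\T\mathsf S\delta|^2=\sum_tw_t\sum_q\mu_q\int_q\sum_v\Big(\sum_a\delta_a\tilde\chi_v(x_a)\tilde\gamma_{s_t,x_a}(z)\Big)^2dz,
\]
where $q$ runs over the tiles of term $t$ and $v$ over the states of its level. There are $\CO(L)$ levels, so $\sum_v|\tilde\chi_v(x_a)-\chi_v(x_a)|\le CLe^{-L}$. Let $W_t$ be given by Lemma~\ref{lem:smooth} for $s=s_t$, and let
\[
W_t'=\sum_a|\delta_a|\big(|\tilde\gamma_{s_t,x_a}-\gamma_{s_t,x_a}|+CLe^{-L}\gamma_{s_t,x_a}\big).
\]
A sum of squares is at most the square of the sum of absolute values, so the integrand is at most $(W_t+W_t')^2$. This function is not random, and $\|W_t'\|_{L^2}=\negl$ by Theorem~\ref{thm:sparse}. Using \eqref{eq:mu},
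\[
\E|\Psi^\T\mathsf S\delta|^2\le2e^{52D}\sum_tw_t\sum_{a,a'}\delta_a\delta_{a'}g_{s_t}(x_a-x_{a'})+\negl\le\kappa|\Phi^\T\delta|^2+\negl,
\]
where the last step uses Theorem~\ref{thm:sparse} again.\qed

\section{Proof of Theorem \ref{thm:main}}
We use the following published result.

\begin{lemma}[Dong, Lee and Ye {\cite[Theorem 1.1]{DLY}}]\label{lem:dly}
Consider the program $\min\{\mathbf c^\T\mathbf x:\mathbf A\mathbf x=\mathbf b,\ \mathbf l\le\mathbf x\le\mathbf u\}$ with $n'$ variables, where $\mathbf A$ has full row rank. Join two rows of $\mathbf A$ if some column is nonzero in both, and suppose that a tree decomposition of this graph of width $w$ is given. Suppose also that some solution of $\mathbf A\mathbf x=\mathbf b$ satisfies $\mathbf l+r\le\mathbf x\le\mathbf u-r$, where $r>0$. Then, for $0<\epsilon\le1/2$, a feasible point with cost within $\epsilon|\mathbf c||\mathbf u-\mathbf l|$ of the optimum can be found in expected time $\tilde\CO\big(n'w^2\log(|\mathbf u-\mathbf l|/(\epsilon r))\big)$, where $\tilde\CO$ hides polylogarithmic factors.
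\end{lemma}

\noindent\emph{Cost of a round.} The entries of $\Phi$ have modulus at most $2$. For all admissible $\xi$ we have $\sum_c|\beta_c|\le2N$. By the bound on $\mu_q$ in Theorem~\ref{thm:tree}, and since $L\ge H\ge C_0$,
\begin{equation}\label{eq:range}
|(\Psi^\T\beta)_o|\le4NH^{\CO(L)}\le\frac{2^{L^2}}{4n}.
\end{equation}
Each constraint of \eqref{eq:lp} has its own variables $\zeta_{o,d}$, so the constraint matrix has full row rank. Set all variables to $1/(2n)$, and then add $2^{-L^2}(\Psi^\T\beta)_o$ to $\zeta_{o,d}$ for $d=2^{L^2}$. Since $\Gamma$ is symmetric, the constraints hold, and by \eqref{eq:range} we may take $r=1/(4n)$.

Two constraints share a variable only if their features are nonzero on a common copy. In that case their owners lie on one path from the root. Assigning to each state the features owned by it and by its ancestors therefore gives a tree decomposition, of width $\HD$. There are $|\CC|\HD$ variables, and all logarithms in Lemma~\ref{lem:dly} are $L^{\CO(1)}$ for additive accuracy $e^{-L}$. The costs require one product $\Phi\Phi^\T\alpha$ and $\CO(nN)$ ternary searches of $\CO(L)$ steps each. A round thus takes $\E|\CC|\cdot\HD=N\HD$ expected operations. There are $\HD$ rounds.

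\medskip\noindent\emph{The program bounds the change of $\tilde Q$.} The errors in the values $\varphi_a(d)$ change the cost of any feasible point by at most $Ne^{-L}$, so we may argue with exact costs. Take a feasible point and put $\delta=\mathsf M\beta$. For each $a$, the numbers $\chi_c\xi_{c,d}$ with $a(c)=a$ are nonnegative and sum to at most one. So $\delta_a$ is a convex combination of $0$ and elements of $\Gamma_a$, and $\alpha+\delta\in[-1,1]^N$. Jensen's inequality gives
\[
\varphi_a(\delta_a)\le\sum_{c:\,a(c)=a}\sum_d\chi_c\,\varphi_a(d)\,\xi_{c,d},\qquad(\Psi^\T\beta)_o^2\le\sum_dd^2\zeta_{o,d}.
\]
By \eqref{eq:step} and domination, $\tilde Q(\alpha+\delta)-\tilde Q(\alpha)$ is at most the cost of the point.

\medskip\noindent\emph{The program has a good solution.} Condition on $\alpha$. Let $\alpha^\circ$ minimize $\tilde Q$ on $[-1,1]^N$, and put $\operatorname{gap}(\alpha)=\tilde Q(\alpha)-\tilde Q(\alpha^\circ)$. Let $\delta^\circ$ be $\alpha^\circ-\alpha$ with all entries of modulus below $2^{-2L}$ replaced by zero. This vector does not depend on the new design, and
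\begin{equation}\label{eq:gap}
\sum_a\varphi_a(\delta^\circ_a)+|\Phi^\T\delta^\circ|^2=-\operatorname{gap}(\alpha)+\negl .
\end{equation}
Put $\eta=1/(2n\kappa)$. For each $a$ with $\delta_a^\circ\ne0$, choose $d_a\in\Gamma$ with $1\le\delta_a^\circ/d_a<2$. It lies between $0$ and $\delta^\circ_a$, so $d_a\in\Gamma_a$. For every copy $c$ of $a$ set $\xi_{c,d_a}=\eta\delta_a^\circ/d_a\le1/n$, and set all other $\xi$ to zero. Then $\beta=\eta\mathsf S\delta^\circ$. Convexity and $\varphi_a(0)=0$ give $(\delta_a^\circ/d_a)\varphi_a(d_a)\le\varphi_a(\delta^\circ_a)$. The first sum in \eqref{eq:lp} is therefore at most $\eta\sum_a\varphi_a(\delta^\circ_a)$.

For each column $o$ with $y=(\Psi^\T\beta)_o\ne0$, let $d\in\Gamma$ have the sign of $y$ and the least modulus subject to $|d|\ge n|y|$. It exists by \eqref{eq:range}. Set $\zeta_{o,d}=y/d\le1/n$, and set all other $\zeta$ to zero. The point is now feasible. Either $|d|<2n|y|$ or $|d|=2^{-2L}$, so column $o$ costs $|d||y|\le2ny^2+2^{-4L}$.

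The expected number of columns is $N\HD$. By the distortion bound, the identity $2n\kappa\eta^2=\eta$, and \eqref{eq:gap}, the expected optimum of \eqref{eq:lp} is at most
\[
\eta\sum_a\varphi_a(\delta_a^\circ)+2n\kappa\eta^2|\Phi^\T\delta^\circ|^2+\negl=-\eta\operatorname{gap}(\alpha)+\negl .
\]

\medskip\noindent\emph{Convergence.} The last two steps show that the next iterate $\alpha'$ satisfies
\[
\E[\operatorname{gap}(\alpha')\mid\alpha]\le(1-\eta)\operatorname{gap}(\alpha)+\negl .
\]
We have $\operatorname{gap}(0)\le2N^2$. After $\lceil L/\eta\rceil$ rounds the expected gap is at most $2N^2e^{-L}+\negl/\eta=\negl$. Since $Q=\tilde Q+\negl$, Lemma~\ref{lem:dual} and \eqref{eq:negl} give $\E\|f_\alpha-f^*\|_k\le\varepsilon/2$. Moreover $\sup|f_\alpha-f^*|\le\|f_\alpha-f^*\|_k$, and Theorem~\ref{thm:sparse} gives $\sup|\hat f-f_\alpha|\le|\negl|/(2\lambda)\le\varepsilon/2$. Once $\Phi^\T\alpha$ is stored, evaluating $\hat f(x)$ requires only the nonzero entries of $\phi(x)$.\qed

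\section{Proof of Proposition \ref{prop:lower}}
Rubinstein \cite{Rub} proved the following under SETH. For every $\tau>0$ there are $c,C'>0$ such that, given two sets $X_+,X_-\subset\{0,1\}^D$ of $N/2$ points each with $D\le C'\log N$, their smallest Hamming distance cannot be approximated within a factor $1+c$ in time $\CO(N^{2-\tau/2})$.

Take $X_+\cup X_-$ as inputs; distance zero is detected beforehand by sorting. For labels $y_a=\pm1$ and $\lambda=1$, the minimizer is $f^*=\frac1{2N}\sum_ay_ak(\cdot,x_a)$. Indeed, this function is bounded by $1/2$, so every hinge loss is linear near its value, and the optimality condition holds. Solve once with all labels $+1$ and once with labels $\pm1$ on $X_\pm$. The difference of the two solutions is $\frac1N\sum_{x'\in X_-}k(\cdot,x')$.

For $t\in\{1,\dots,D\}$, scale the inputs so that the kernel equals $N^{-3d/(ct)}$ at Hamming distance $d$. If the smallest distance is at most $t$, the difference is at least $N^{-3/c-1}$ at some point of $X_+$. If the smallest distance is at least $(1+c)t$, the difference is at most $N^{-3/c-3}$ on all of $X_+$. By Markov's inequality, expected maximal error $N^{-3/c-3}$ separates the two cases with probability $1-\CO(1/N)$. Trying all $t$ approximates the smallest distance within $1+c$ in time $\CO(N^{2-\tau}\log N)$, a contradiction.\qed

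\begin{thebibliography}{99}\small
\bibitem{AKPS} D. Adil, R. Kyng, R. Peng and S. Sachdeva. Iterative refinement for $\ell_p$-norm regression. SODA, 2019.
\bibitem{ACSS} J. Alman, T. Chu, A. Schild and Z. Song. Algorithms and hardness for linear algebra on geometric graphs. FOCS, 2020.
\bibitem{AFM} N. Angleitner, M. Faustmann and J. M. Melenk. $\mathcal H$-inverses for RBF interpolation. arXiv:2109.05763.
\bibitem{BIS} A. Backurs, P. Indyk and L. Schmidt. On the fine-grained complexity of empirical risk minimization: kernel methods and neural networks. NIPS, 2017.
\bibitem{Bar} Y. Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. FOCS, 1996.
\bibitem{BM} G. Beylkin and L. Monz\'on. Approximation by exponential sums revisited. Appl. Comput. Harmon. Anal. 28, 2010.
\bibitem{CDT} H. Chen, L. Ding and R. Tuo. Kernel packet: an exact and scalable algorithm for Gaussian process regression with Mat\'ern correlations. J. Mach. Learn. Res. 23, 2022.
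\bibitem{CKL} L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg and S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. FOCS, 2022.
\bibitem{DTS} L. Ding, R. Tuo and S. Shahrampour. Generalization guarantees for sparse kernel approximation with entropic optimal features. arXiv:2002.04195.
\bibitem{DLY} S. Dong, Y. T. Lee and G. Ye. A nearly-linear time algorithm for linear programs with small treewidth: a multiscale representation of robust central path. STOC, 2021. arXiv:2011.05365.
\bibitem{FRT} J. Fakcharoenphol, S. Rao and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. STOC, 2003.
\bibitem{FS} S. Fine and K. Scheinberg. Efficient SVM training using low-rank kernel representations. J. Mach. Learn. Res. 2, 2001.
\bibitem{GS} L. Greengard and J. Strain. The fast Gauss transform. SIAM J. Sci. Stat. Comput. 12, 1991.
\bibitem{GSZ} Y. Gu, Z. Song and L. Zhang. Faster algorithms for structured linear and kernel support vector machines. ICLR, 2025.
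\bibitem{RR} A. Rahimi and B. Recht. Random features for large-scale kernel machines. NIPS, 2007.
\bibitem{Rub} A. Rubinstein. Hardness of approximate nearest neighbor search. STOC, 2018.
\bibitem{SKO} F. Sch\"afer, M. Katzfuss and H. Owhadi. Sparse Cholesky factorization by Kullback--Leibler minimization. SIAM J. Sci. Comput. 43, 2021.
\bibitem{Sch} I. J. Schoenberg. Metric spaces and completely monotone functions. Ann. of Math. 39, 1938.
\bibitem{SB} S. Shalev-Shwartz and S. Ben-David. \emph{Understanding Machine Learning}. Cambridge University Press, 2014.
\bibitem{Peg} S. Shalev-Shwartz, Y. Singer, N. Srebro and A. Cotter. Pegasos: primal estimated sub-gradient solver for SVM. Math. Program. 127, 2011.
\bibitem{SS} I. Steinwart and C. Scovel. Fast rates for support vector machines using Gaussian kernels. Ann. Statist. 35, 2007.
\bibitem{Tai} X.-C. Tai. Rate of convergence for some constraint decomposition methods for nonlinear variational inequalities. Numer. Math. 93, 2003.
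\end{thebibliography}

\end{document}
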